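\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\QEDA}{\hfill$\square$}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{Optimal equilibrium gaps for online distributed\\ mixed equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies time-varying mixed equilibrium problems with coupled inequality constraints over a time-varying digraph. Xu, Lu, Wang and Zhu bounded a dynamic regret and a long-term constraint violation for this problem, and the larger of their two bounds is at least of order $T^{5/6}$. We bound two larger quantities, the cumulative equilibrium gap and the cumulative violation without cancellation. Each agent makes at most one first-order evaluation of a past local function per step, and neither smoothness nor strict monotonicity is assumed. Let $m$ be the dimension and $\Theta_T$ the path length of the solutions. First, with accurate gradients and Slater's condition, both quantities are $\tO(m^{3/2}(1+\Theta_T))$ with high probability. Without Slater's condition, the same algorithm still lowers every exponent in the earlier bounds. Second, with sub-Gaussian gradient noise and Slater's condition, a projected gradient method attains $\mathcal{O}(T^{3/4}(1+\Theta_T)^{1/4})$ in every dimension. Neither method knows $\Theta_T$. Finally, we prove that the smaller of these two rates is optimal for the gap, up to logarithms in low dimension and up to a constant in high dimension.
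\end{abstract}

\section{Introduction}

An equilibrium problem asks for a point $x$ in a convex set $\X$ such that $f(x,y)\ge0$ for all $y\in\X$. Convex programs, variational inequalities and games can all be written in this way \cite{BO}. For example, in a zero-sum game $-f(x,y)$ is the total gain of the two players when each deviates alone from $x$ to its part of $y$. The usual error of a point is therefore its \emph{gap} $\max_{y\in\X}(-f(x,y))$. When $f$ is a sum of bifunctions held by different agents, one speaks of a mixed equilibrium problem (MEP).

Xu, Lu, Wang and Zhu \cite{XLWZ} introduced online MEPs with coupled inequality constraints. For step-size exponents $0<b<a<2b$, their Theorem 1 bounds the dynamic regret and the long-term violation by
\begin{equation}\label{old}
\mathcal{R}_{i,T}=\mathcal{O}\big(T^{1+a-2b}+T^a\Theta_T\big),\qquad
\mathcal{R}^g_{i,T}=\mathcal{O}\Big(\sqrt{T^{2+b-a}+T^{1+b}\Theta_T}\Big).
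\end{equation}
Their Theorem 2 gives the same orders with high probability for noisy gradients. We read (\ref{old}) with $b<1/2$, the range in which the estimate $\sum_{t\le T}t^{-2b}=\mathcal{O}(T^{1-2b})$ in its proof is valid. One of the two bounds is then at least of order $T^{5/6}$, even if the solution never moves. Moreover, the regret tests a decision against the single deviation $y=x_t^*$. It can remain bounded while the gaps add up to order $T$ (Example 1).

Sharper bounds are known for online optimization. Gradient descent tuned to the path length has dynamic regret $\mathcal{O}(\sqrt{T(1+\Theta_T)})$ \cite{YZJY}. Under adversarial constraints, Supantha and Sinha \cite{SS} obtain this order for both regret and violation by projecting onto the feasible sets. From gradients alone they obtain regret $\mathcal{O}(\sqrt T(1+\Theta_T))$ and violation $\mathcal{O}(T^{3/4}+\sqrt{T(1+\Theta_T)})$. Coupled constraints over networks are treated in \cite{YLXJ,PLZBL}. For a fixed target, the related cutting-plane game \cite{Goll} is now known to have regret of order $\sqrt m$ \cite{Gupta,Sak}. After linearization these results concern the regret of an MEP, and they do not control its gap.

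Results that do track equilibria need more structure. Strong monotonicity is assumed in \cite{DMSV}, and the path-length bounds of \cite{HSG} require a contractive iteration. For bilinear zero-sum games, \cite{ZZLZ} bounds the cumulative duality gap of uncoupled players by $\tO(T^{3/4}(1+Q_T)^{1/4})$; see also \cite{APFS}. There $Q_T$ contains the variation of the payoff matrices, which can be of order $T$ when the equilibrium is constant. To our knowledge, no bound on the gap in terms of $\Theta_T$ alone was known for general monotone problems under a budget of gradient evaluations. Our contributions are as follows.

1) For accurate gradients we give one algorithm with two guarantees (Theorem 1). Under the assumptions of \cite{XLWZ}, it improves every exponent in (\ref{old}). If Slater's condition also holds, its cumulative gap and violation are $\tO(m^{3/2}(1+\Theta_T))$, and the Slater margin enters only through a logarithm. The main step turns $\tO(m)$ evaluations into a half-space that contains the solution and whose distance from the decision is essentially at least the gap.

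2) For noisy gradients and under Slater's condition, we bound the gap and the violation by $\mathcal{O}(T^{3/4}(1+\Theta_T)^{1/4})$ with high probability (Theorem 2). The bound is free of the dimension and is sublinear whenever $\Theta_T=o(T)$.

3) We prove that every algorithm suffers a gap of order $\min\{m^{3/2}(1+\Theta_T),\,T^{3/4}(1+\Theta_T)^{1/4}\}$ on some instance satisfying the assumptions of \cite{XLWZ} (Theorem 3). Thus tracking equilibria is strictly harder than tracking minimizers. We also show that Slater's condition cannot be dropped from Theorem 2.

The gains have a cost. Our algorithms are randomized, know $T$, relay labelled messages, and evaluate stored past functions at points of their choice. The problem posed in \cite{XLWZ} grants access to past functions, but the algorithms there use only the latest gradient at the decision itself.

Section 2 states the problem. Sections 3 and 4 treat accurate and stochastic gradients. Section 5 gives the worst-case examples, and Section 6 concludes. The main proofs are in the Appendix.

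\emph{\textbf{Notations.}} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $[\cdot]_+$ is the componentwise positive part, and $\Pi_\Omega$ is the projection onto $\Omega$. The all-ones vector in $\mathbb{R}^h$ is $1_h$. We write $\nabla_2$ for a gradient or subgradient in the second argument. The symbol $\tO$ hides logarithmic factors. Volumes and centroids are taken in the affine hull of $\Omega$. Time runs over $t=1,\dots,T$ with $T\ge2$.

\section{Problem formulation}

\subsection{Communication graph}

Agents $1,\dots,n$ communicate over digraphs $\mathcal{G}(t)$. No weights or balance conditions are needed.

\begin{assumption}\label{as1}
Time is partitioned into consecutive windows of $U$ steps, and the union of the graphs in each window is strongly connected.
\end{assumption}

\begin{lemma}\label{relay}
Let $\tau=nU$. If every agent holding a record forwards it at every step, then all agents hold it $\tau$ steps after its creation.
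\end{lemma}
\textbf{Proof.} These steps contain $n-1$ full windows. In each of them, some edge leaves the set of agents informed at its start, unless all agents are informed. \QEDA

\subsection{Online MEPs and the equilibrium gap}

Agent $i$ holds functions $f_i^t:\Omega\times\Omega\to\mathbb{R}$ and $g_i^t:\Omega\to\mathbb{R}^h$, where $\Omega\subset\mathbb{R}^m$. The sequence of functions is arbitrary and is fixed in advance. Put $f^t=\sum_if_i^t$, $g^t=\sum_ig_i^t$ and $\X^t=\{x\in\Omega: g^t(x)\le0\}$. The MEP at time $t$ is
\begin{equation}\label{mep}
\text{find } x_t^*\in\X^t \text{ such that } f^t(x_t^*,y)\ge0\quad\text{for all } y\in\X^t .
\end{equation}

\begin{assumption}\label{as2}
$\Omega$ is compact and convex, contains $0$, and has diameter at most $1$. For every $t$ and $x\in\Omega$:\\
(i) $f^t(x,x)=0$, $f^t(x,\cdot)$ is convex, and $f^t$ is $1$-Lipschitz in each argument. The vector $F^t(x)=\sum_i\nabla_2f_i^t(x,x)$ is a subgradient of $f^t(x,\cdot)$ at $x$, and $\|F^t(x)\|\le1$.\\
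(ii) The components of $g^t$ are convex. The columns of $\nabla g^t(x)=\sum_i\nabla g_i^t(x)$ are subgradients of them, and $\|\nabla g^t(x)\|\le1$.\\
(iii) $f^t(u,v)+f^t(v,u)\le0$ for all $u,v\in\X^t$, and (\ref{mep}) has a solution.
\end{assumption}

After translation and rescaling, Assumptions 2 and 3 of \cite{XLWZ} imply Assumption \ref{as2}. Solutions need not be unique. Our upper bounds hold for any fixed selection $x_t^*$, with path length $\Theta_T=\sum_{t<T}\|x_{t+1}^*-x_t^*\|$. Define
\[
\Gamma^t(x)=\max_{y\in\X^t}[-f^t(x,y)]_+,\qquad G^t(x)=\|[g^t(x)]_+\|,\qquad e^t(x)=\max\{\Gamma^t(x),G^t(x)\}.
\]
A point solves (\ref{mep}) exactly when $e^t(x)=0$. For the decisions $x_i(t)$ of agent $i$, we study
\[
\Gap_{i,T}=\sum_{t=1}^T\Gamma^t(x_i(t)),\qquad \Vio_{i,T}=\sum_{t=1}^TG^t(x_i(t)).
\]
These dominate the two measures in (\ref{old}):
\begin{equation}\label{dom}
\mathcal{R}_{i,T}=-\sum_{t=1}^Tf^t(x_i(t),x_t^*)\le\Gap_{i,T},\qquad
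\mathcal{R}^g_{i,T}=\Big\|\Big[\sum_{t=1}^Tg^t(x_i(t))\Big]_+\Big\|\le\Vio_{i,T}.
\end{equation}

Let $\nabla G^t(x)=\nabla g^t(x)[g^t(x)]_+/G^t(x)$ if $G^t(x)>0$, and let $\nabla G^t(x)=0$ otherwise. Then $\|\nabla G^t\|\le1$, and for all $x,u\in\Omega$ convexity gives
\begin{equation}\label{sub}
\langle F^t(x),x-u\rangle\ge-f^t(x,u),\qquad \langle\nabla G^t(x),x-u\rangle\ge G^t(x)-G^t(u).
\end{equation}
Both $\Gamma^t$ and $G^t$ are $1$-Lipschitz and vanish at $x_t^*$. Hence $0\le e^t\le1$. Likewise $|f^t|\le1$.

\begin{definition}
Let $s\in(0,1]$. Step $t$ is \emph{$s$-regular} if $g^t(x^\circ)\le-s1_h$ for some $x^\circ\in\Omega$. The point $x^\circ$ may depend on $t$ and is unknown to the agents.
\end{definition}

\begin{lemma}\label{slater}
If step $t$ is $s$-regular, then $\mathrm{vol}(\X^t)\ge s^m\mathrm{vol}(\Omega)$, and $f^t(x,x_t^*)\le G^t(x)/s$ for all $x\in\Omega$.
\end{lemma}
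\textbf{Proof.} See Appendix A. \QEDA

\begin{problem}\label{prob}
At step $t$, agent $i$ first chooses $x_i(t)\in\Omega$. It may then make one \emph{evaluation}: it picks $t'\le t$ and $z\in\Omega$, and obtains $\nabla_2f_i^{t'}(z,z)$, $g_i^{t'}(z)$ and $\nabla g_i^{t'}(z)$. It has no other access to its functions. Finally it sends a message to its out-neighbors. The goal is to make $\Gap_{i,T}$ and $\Vio_{i,T}$ small for every $i$, without knowing $\Theta_T$.
\end{problem}

\section{Online distributed strategy with accurate gradients}

\subsection{Design of the algorithm}

\emph{Blocks and reviews.} Both of our algorithms use the following schedule. Given an integer $Q$, cut time into blocks $I_1,I_2,\dots$ of length $W=(Q+1)\tau$. Throughout $I_k$ all agents play a common point $\hat x_k$. During $I_{k+1}$ they \emph{review} one step of $I_k$. In the first $\tau$ steps, agent 1 draws $t_k$ uniformly from $I_k$ and the network relays it. In each of the next $Q$ periods of $\tau$ steps, all agents evaluate their functions of time $t_k$ at a common point and relay the results. By Lemma \ref{relay}, every agent learns $F^{t_k}$, $g^{t_k}$ and $\nabla g^{t_k}$ at that point before the next point is chosen.

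The review determines $\hat x_{k+2}$. Odd and even blocks thus form two separate chains, as in the treatment of delays in \cite{WO}. At most two blocks at the end of a run have no completed review. A message holds at most $n$ records of $m+h+mh$ numbers each.

\emph{The review.} Fix $s\in(0,1]$ and $\epsilon\in(0,\frac12]$, and set
\[
Q=1+\lceil3m\ln(2T^4/s)\rceil,\qquad q=\sqrt{2\ln T},\qquad \Lambda=\sqrt m+q,\qquad \alpha=\frac1{8q}.
\]
Consider a review of step $t$ with decision $x$. The agents apply the center-of-gravity method to a proximal regularization of (\ref{mep}). Let $C_1=\Omega$. For $j=1,\dots,Q-1$, let $z_j$ be the centroid of $C_j$, and put
\begin{equation}\label{cog}
w_j=\begin{cases}F^t(z_j)+T^{-2}(z_j-x),& z_j\in\X^t,\\ \nabla G^t(z_j),& z_j\notin\X^t,\end{cases}
\qquad C_{j+1}=\{u\in C_j:\langle w_j,u-z_j\rangle\le0\}.
\end{equation}
The last evaluation is made at $x$. Let $J=\{j:z_j\in\X^t\}$, and let $\Omega'$ be the part of $\Omega$ that satisfies the cuts with $j\notin J$. The review \emph{succeeds} if some probability vector $\lambda$ on $J$ satisfies
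\begin{equation}\label{cert}
\max_{u\in\Omega'}\sum_{j\in J}\lambda_j\langle w_j,z_j-u\rangle\le T^{-4}.
\end{equation}
This is an accuracy certificate in the sense of \cite{NOR}. On success, choose $\lambda$ by a fixed rule, put $\bar z=\sum_j\lambda_jz_j$, and define
\begin{equation}\label{cut}
c(u)=\frac{\langle x-\bar z,u-\bar z\rangle}{\|x-\bar z\|}-\frac1T\quad\text{if }\|x-\bar z\|\ge\frac1T,\qquad c\equiv0\quad\text{otherwise}.
\end{equation}
Write $\rho_\epsilon(r)=\epsilon r-\epsilon^2|r|$. The review returns the function
\begin{equation}\label{pay}
\pi(u)=\begin{cases}-2[c(u)]_+&\text{on success},\\[2pt]
\frac12\rho_\epsilon\big(\langle F^t(x),x-u\rangle\big)-\big[G^t(x)+\langle\nabla G^t(x),u-x\rangle\big]_+&\text{on failure}.\end{cases}
\end{equation}

\emph{The update.} Let $\xi$ be a standard Gaussian vector in $\mathbb{R}^m$. For a continuous $H:\Omega\to\mathbb{R}$, the function $\psi_H(\xi)=\max_{u\in\Omega}\{H(u)+\langle\xi,u\rangle\}$ is convex and Lipschitz. Its maximizer $u_H(\xi)$ is therefore unique almost everywhere. Define
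\[
\Phi(H)=\E\,\psi_H(\xi),\qquad \mathcal{S}(H)=\E\,u_H(\xi)\in\Omega,\qquad
(\mathcal{M}H)(u)=\max_{v\in\Omega}\{H(v)-\Lambda\|u-v\|\}.
\]
Let $\pi_k$ be the output of the review of $(t_k,\hat x_k)$. Every agent computes
\begin{equation}\label{alg1}
H_1=H_2=0,\qquad \hat x_k=\mathcal{S}(H_k),\qquad H_{k+2}=\mathcal{M}(H_k+\alpha\pi_k).
\end{equation}

\begin{remark}
Here $-H_k$ is a work function, and $\mathcal{S}$ is a Gaussian form of the functional Steiner point that Sellke \cite{Sel} introduced for chasing convex bodies; see also \cite{AGGT}. It would not suffice to play the last approximate solution $\bar z$. Without strong monotonicity, $\bar z$ can be far from $x_t^*$ and can have a large gap at the next step. We treat centroids and Gaussian means as exactly computable, so this algorithm saves evaluations but not arithmetic.
\end{remark}

\subsection{Convergence analysis}

The first lemma passes from the reviewed steps to all steps.

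\begin{lemma}\label{sample}
Consider a run of the block schedule. Suppose that the numbers $\varphi_t\in[-1,1]$ for $t\in I_k$, and whether the review of $I_k$ will be completed, are determined before $t_k$ is drawn. Then, with probability at least $1-\nu$,
\[
\sum_t\Big(\varphi_t-\frac34\varphi_t^2\Big)\le W\Big(\sum_k\varphi_{t_k}+\ln\frac1\nu+1\Big),
\]
where $t$ ranges over the run and $k$ over the completed reviews.
\end{lemma}
\textbf{Proof.} See Appendix B. \QEDA

The next lemma shows that a successful review gives a cut as deep as the error of the decision.

\begin{lemma}\label{deep}
Under Assumption \ref{as2}, the review of an $s$-regular step always succeeds. Every successful review of $(t,x)$ satisfies
\[
c(x_t^*)\le0,\qquad c(x)\ge e^t(x)-4/T .
\]
\end{lemma}
\textbf{Proof.} See Appendix C. \QEDA

It remains to control the potential $\Phi$. Part (ii) below uses a change of measure of the kind applied to perturbed leaders in \cite{AJLMT}. For a fixed target, related bounds in terms of the negative errors appear in \cite{Sak}.

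\begin{lemma}\label{pot}
(i) $\Phi$ is convex, $\Phi(H)\ge\max H$, $\Phi(0)\le\sqrt m$, and $\Phi(\mathcal{M}H)\le\Phi(H)+1/T$.\\
(ii) Let $l$ be affine, with $\|\nabla l\|\le1$ and $|l|\le2$ on $\Omega$. For every $\epsilon\in(0,1]$,
\[
\Phi\big(H+\alpha\rho_\epsilon(l)\big)\le\Phi(H)+\alpha\epsilon\,l(\mathcal{S}(H))+2\alpha/T .
\]
\end{lemma}
\textbf{Proof.} See Appendix D. \QEDA

We can now state the first main result.

\begin{theorem}\label{th1}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $N$ be the number of steps that are not $s$-regular. For $\nu\in(0,1)$, put
\[
B_T=W\Big(16q\Lambda(1+\Theta_T)+\ln\frac1\nu+1\Big)=\tO\big(nU\,m^{3/2}(1+\Theta_T)\big).
\]
With probability at least $1-\nu$, algorithm (\ref{alg1}) satisfies the following for every agent $i$.\\
(i) If $N=0$, then $\mathcal{R}_{i,T}\le\Gap_{i,T}\le4B_T$ and $\mathcal{R}^g_{i,T}\le\Vio_{i,T}\le4B_T$.\\
(ii) For any $N\le T$,
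\[
\mathcal{R}_{i,T}\le\frac{2B_T}{\epsilon}+4\epsilon N,\qquad \mathcal{R}^g_{i,T}\le\Vio_{i,T}\le8B_T+12\epsilon N,
\]
and the gaps at the $s$-regular steps sum to at most $4B_T+6\epsilon N$.
\end{theorem}
\textbf{Proof.} See Appendix E. \QEDA

\begin{remark}
Fix $m$ and the network. Given $a,b$ as in (\ref{old}), take $s=1/T$ and $\epsilon=T^{-b}/2$. With no constraint qualification, part (ii) gives
\[
\mathcal{R}_{i,T}=\tO\big(T^{1-b}+T^b\Theta_T\big),\qquad \Vio_{i,T}=\tO\big(T^{1-b}+\Theta_T\big).
\]
Since $b<a<2b$ and $\Theta_T\le T$, each term is smaller than its counterpart in (\ref{old}) by a power of $T$. If the steps happen to have Slater margin at least $1/T$, the same run has gap and violation $\mathcal{O}((1+\Theta_T)\ln^2T)$ for fixed $\nu$. The agents need not know which case they face.
\end{remark}

\section{Online distributed strategy with stochastic gradients}

\subsection{Design of the algorithm}

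Suppose now that evaluations return noisy gradients. As in \cite{XLWZ}, the constraint values are exact. Denote the sums of the noisy local gradients by $\hat F$ and $\widehat{\nabla g}$.

\begin{assumption}\label{as3}
At every evaluation, each of the two errors $Z=\hat F-F^t(z)$ and $Z=\widehat{\nabla g}-\nabla g^t(z)$ satisfies $\E Z=0$ and $\E\exp(\|Z\|^2/\sigma^2)\le\exp(1)$, conditionally on the past.
\end{assumption}

By convexity, the local noise condition of \cite{XLWZ} implies this one, with $\sigma$ equal to $n$ times the larger local parameter. Accurate gradients are included as the case $\sigma=0$.

We keep the block schedule and replace the review. Starting from $z_0=x$, a review of $(t,x)$ takes $Q$ penalized gradient steps
\begin{equation}\label{inner}
z_{j+1}=\Pi_\Omega\Big(z_j-\frac{\hat v_j}{Q}\Big),\qquad
\hat v_j=\hat F+\frac2s\,\widehat{\nabla g}\,\frac{[g^t(z_j)]_+}{G^t(z_j)},\qquad j=0,\dots,Q-1 .
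\end{equation}
The gradients are evaluated at $z_j$, and the penalty term is $0$ if $G^t(z_j)=0$. The review returns
\begin{equation}\label{alg2}
x^+=\frac13\Big(x+z_Q+\frac1Q\sum_{j<Q}z_j\Big),\qquad D^2=\|z_Q-x\|^2+\frac1Q\sum_{j<Q}\|z_j-x\|^2 .
\end{equation}
We set $\hat x_1=\hat x_2=0$. The output of the review of $(t_k,\hat x_k)$ is denoted by $(\hat x_{k+2},D_k)$.

The value of $Q$ is found by doubling. Let $M=3(1+\sigma)/s$, and fix $\nu\in(0,1)$. Phase $p=0,1,\dots$ is a fresh run with
\begin{equation}\label{phase}
A_p=2^p\ln\frac6\nu,\qquad Q=Q_p=\Big\lceil M\sqrt{T/(\tau A_p)}\Big\rceil .
\end{equation}
The phase ends as soon as its completed reviews satisfy $\sum_kD_k^2>126A_p$.

\begin{remark}
The iterates (\ref{inner}) may circle the solution without approaching it. A large gap forces them to move, however, and the average in (\ref{alg2}) converts this movement into progress. This is the mechanism of Krasnosel'skii--Mann averaging. Only projections onto $\Omega$ are required.
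\end{remark}

\subsection{Convergence analysis}

Let $v_j=F^t(z_j)+\frac2s\nabla G^t(z_j)$ be the conditional mean of $\hat v_j$, and put
\[
\Delta_j(y)=\frac2Q\langle v_j-\hat v_j,z_j-y\rangle+\frac{\|\hat v_j\|^2}{Q^2}.
\]
The next lemma shows that the observable quantity $D$ measures both the progress of a review and the error of its starting point.

\begin{lemma}\label{flow}
Let Assumption \ref{as2} hold, and let step $t$ be $s$-regular. There are deterministic $c_j\in[0,1]$ and a point $y\in\X^t$, depending only on $(t,x)$, such that
\begin{align}
\|x^+-x_t^*\|^2&\le\|x-x_t^*\|^2-\frac{D^2}9+\sum_{j<Q}c_j\Delta_j(x_t^*),\label{prog}\\
e^t(x)&\le\sqrt2D+\frac12\sum_{j<Q}\Delta_j(y).\label{err}
\end{align}
If Assumption \ref{as3} holds and $Q\ge4M$, then for every $c\in[0,1]$ and every $u\in\Omega$ determined by the past,
\begin{equation}\label{mgf}
\E\big[\exp(c\Delta_j(u))\mid\text{past}\big]\le\exp(9M^2/Q^2).
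\end{equation}
\end{lemma}
\textbf{Proof.} See Appendix F. \QEDA

This leads to the second main result.

\begin{theorem}\label{th2}
Let Assumptions \ref{as1}--\ref{as3} hold, and let every step be $s$-regular. There is an absolute constant $C$ such that, with probability at least $1-\nu$, algorithm (\ref{inner})--(\ref{phase}) satisfies, for every agent $i$,
\[
\max\{\Gap_{i,T},\Vio_{i,T}\}\le C\sqrt{M}\,(nU)^{1/4}\,T^{3/4}\Big(1+\Theta_T+\ln\frac6\nu\Big)^{1/4}.
\]
\end{theorem}
\textbf{Proof.} See Appendix G. \QEDA

\begin{remark}
By (\ref{dom}), the same bound holds for $\mathcal{R}_{i,T}$ and $\mathcal{R}^g_{i,T}$. Under Slater's condition, it lowers the best common exponent in Theorem 2 of \cite{XLWZ} from $5/6$ to $3/4$, and it does so for stronger measures. It also widens the range of sublinearity from $\Theta_T=o(T^{1-a})$ to $\Theta_T=o(T)$.
\end{remark}

\section{Worst-case examples}

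We first use the familiar rotation example to show that a small regret does not imply a small gap.

\textbf{Example 1.} Let $\Omega\subset\mathbb{R}^2$ be the disk of radius $1/2$ about $0$. Take $g_i^t\equiv-1/n$ and
\[
f_i^t(x,y)=\frac1{2n}\langle Ax,y-x\rangle,\qquad A=\begin{pmatrix}1/T&1\\-1&1/T\end{pmatrix}.
\]
Then $x_t^*=0$, and every sequence of decisions has $\mathcal{R}_{i,T}\le1/8$. On the other hand, $\Gamma^t(x)\ge\|x\|/4$. Run the Euclidean version of the algorithm of \cite{XLWZ} from a common boundary point. It reduces to $x\mapsto\Pi_\Omega(x-\zeta Ax)$ with step sizes $\zeta\le1$, so each step multiplies the norm by at least $1-1/T$. Hence $\|x_i(t)\|\ge1/8$ for all $t\le T$, and $\Gap_{i,T}\ge T/32$.

The next theorem applies to all algorithms. Its instances are zero-sum games whose solution has of order $m$ unknown coordinates, each of size about $m^{-1/2}$. Each game discloses one coordinate, and only inside a hidden orthant that takes of order $m$ evaluations to find. Hiding a sign vector in a maximum of coordinates is a classical device for a single convex program \cite{NY,BGP}. The new point is that a wrong coordinate creates a gap even while the gradients carry no information about it.

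\begin{theorem}\label{th3}
Fix a network, an agent $i$, and a possibly randomized algorithm for Problem \ref{prob} with accurate gradients.\\
(i) Let $m\ge3$ and $0<P\le T-1$. There is an instance satisfying Assumption \ref{as2}, with $g^t\equiv-1$, smooth and strictly monotone bifunctions, and $\Theta_T\le P$, on which
\[
\E\,\Gap_{i,T}\ge c_0\min\big\{m^{3/2}(1+P),\;T^{3/4}(1+P)^{1/4}\big\}.
\]
Here $c_0>0$ is an absolute constant.\\
(ii) Let $m\ge4T+1$. There is an instance satisfying Assumption \ref{as2}, with $\Theta_T=0$ and no Slater point, on which $\E\,\Gap_{i,T}\ge T/16$.
\end{theorem}
\textbf{Proof.} See Appendix H. \QEDA

\begin{remark}
Fix the network and the Slater margin. Theorems \ref{th1} and \ref{th2} with $\nu=1/T$ show that the rate in (i) is the minimax expected gap up to logarithms, jointly in $m$, $T$ and $P$. With accurate gradients and known $P$, a single run of (\ref{inner})--(\ref{alg2}) has expected gap $\mathcal{O}(T^{3/4}(1+P)^{1/4})$; see the end of Appendix G. Hence the rate is exact up to a constant when $m^2\ge T/(1+P)$. For minimization over $\Omega$ the gap equals the dynamic regret, for which $\mathcal{O}(\sqrt{T(1+P)})$ is attainable \cite{YZJY}.
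\end{remark}

\section{Conclusions}

We have bounded the cumulative equilibrium gap and the cumulative violation of online distributed MEPs in terms of the path length of the solutions alone. For a fixed network and Slater margin, the minimax gap is of order $\min\{m^{3/2}(1+\Theta_T),T^{3/4}(1+\Theta_T)^{1/4}\}$, up to logarithms. The second rate persists under sub-Gaussian gradient noise. With accurate gradients, the bounds of \cite{XLWZ} are improved even without Slater's condition. We have not determined the optimal dependence on the network, nor the optimal rate for noisy gradients in fixed dimension.

\section{Appendix}

We use the following consequence of Markov's inequality for a nonnegative supermartingale. If $\E[\exp(Y_k)\mid\text{past}]\le1$ for all $k$, and $K$ is a bounded stopping time, then
\begin{equation}\label{markov}
\Pr\Big(\sum_{k\le K}Y_k>\ln\frac1\nu\Big)\le\nu .
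\end{equation}
In Appendices A, C and F the index $t$ is omitted.

\subsection*{A. Proof of Lemma \ref{slater}}

Each component of $g$ is $1$-Lipschitz, so $(1-s)x^\circ+s\Omega\subseteq\X$. This gives the volume bound. By convexity, the point $x'=x+\frac{G(x)}{G(x)+s}(x^\circ-x)$ lies in $\X$, and $\|x-x'\|\le G(x)/s$. Monotonicity gives $f(x',x^*)\le-f(x^*,x')\le0$. The second claim follows because $f(\cdot,x^*)$ is $1$-Lipschitz.

\subsection*{B. Proof of Lemma \ref{sample}}

For $|r|\le1$ we have $\exp(-r)\le1-r+\frac34r^2$. Put $\mu_k=\frac1W\sum_{t\in I_k}(\varphi_t-\frac34\varphi_t^2)$. Since $t_k$ is uniform on $I_k$,
\[
\E[\exp(-\varphi_{t_k})\mid\text{past}]\le1-\mu_k\le\exp(-\mu_k).
\]
Apply (\ref{markov}) to $Y_k=\mu_k-\varphi_{t_k}$. The blocks without a completed review contain at most $2W$ steps, and each such step contributes at most $1/3$.

\subsection*{C. Proof of Lemma \ref{deep}}

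Write $\theta=T^{-4}$ and $\beta=T^{-2}$. By (\ref{sub}), $\langle w_j,z_j-u\rangle\ge G(z_j)>0$ for $j\notin J$ and $u\in\X$. Hence these $w_j$ are nonzero, and $\X\subseteq\Omega'$.

\emph{Success.} Let the step be $s$-regular. If $w_j=0$ for some $j\in J$, then (\ref{cert}) holds with $\lambda_j=1$. Otherwise we use Gr\"unbaum's theorem \cite{Gru}: a half-space whose boundary contains the centroid of a convex body contains at most the fraction $1-\exp(-1)$ of its volume. Since $(1-\exp(-1))^3<\exp(-1)$, the choice of $Q$ gives
\begin{equation}\label{vol}
\mathrm{vol}(C_Q)<(\theta s/2)^m\,\mathrm{vol}(\Omega).
\end{equation}
Suppose that some $u\in\Omega'$ satisfies $\langle w_j,z_j-u\rangle>\theta$ for all $j\in J$. This includes the case $J=\emptyset$. The set $u+\frac\theta2(\X-u)$ lies in $\Omega'$. Since $\|w_j\|\le2$, it also satisfies all cuts with $j\in J$, so it lies in $C_Q$. By Lemma \ref{slater}, this contradicts (\ref{vol}). Therefore $J\ne\emptyset$ and
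\[
\max_{u\in\Omega'}\min_{j\in J}\langle w_j,z_j-u\rangle\le\theta .
\]
The minimax theorem now gives (\ref{cert}).

\emph{Consequences of success.} Let $u\in\X$ and $j\in J$. By (\ref{sub}) and monotonicity on $\X$, we have $\langle F(z_j),z_j-u\rangle\ge f(u,z_j)$. Both $f(u,z)$ and $\langle z-x,z-u\rangle$ are convex in $z$. Thus (\ref{cert}) and Jensen's inequality give
\begin{equation}\label{key}
f(u,\bar z)+\beta\langle\bar z-x,\bar z-u\rangle\le\theta\qquad\text{for all }u\in\X .
\end{equation}
Since $\bar z\in\X$, we have $f(x^*,\bar z)\ge0$. Taking $u=x^*$ in (\ref{key}) yields $\langle x-\bar z,x^*-\bar z\rangle\le T^{-2}$. By (\ref{cut}), $c(x^*)\le0$.

Inequality (\ref{key}) also gives $f(u,\bar z)\le2T^{-2}$ for all $u\in\X$. Given $y\in\X$, take $u=\bar z+(y-\bar z)/T$. Then
\[
0=f(u,u)\le\Big(1-\frac1T\Big)f(u,\bar z)+\frac1Tf(u,y),
\]
so $-f(u,y)\le2/T$. Lipschitz continuity in the first argument gives $-f(x,y)\le\|x-\bar z\|+3/T$. Moreover $G(x)\le\|x-\bar z\|$, because $G(\bar z)=0$. Hence $e(x)\le\|x-\bar z\|+3/T$. In both cases of (\ref{cut}), $c(x)\ge\|x-\bar z\|-1/T$, which completes the proof.

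\subsection*{D. Proof of Lemma \ref{pot}}

(i) The map $H\mapsto\psi_H(\xi)$ is a maximum of affine maps, so $\Phi$ is convex. The next two claims follow from $\E\xi=0$ and $\E\|\xi\|\le\sqrt m$. Since $\Omega$ has diameter at most $1$,
\[
\psi_{\mathcal{M}H}(\xi)\le\psi_H(\xi)+[\|\xi\|-\Lambda]_+ .
\]
Gaussian concentration gives $\Pr(\|\xi\|>\sqrt m+r)\le\exp(-r^2/2)$ for $r\ge0$. As $q\ge1$, the last term has mean at most $\int_q^\infty\exp(-r^2/2)\,dr\le\exp(-q^2/2)=1/T$.

(ii) Put $\pi=\alpha\rho_\epsilon(l)$ and $v=2\alpha\epsilon\nabla l$, so that $\|v\|\le\epsilon/(4q)$. If $v=0$, the claim follows from $\rho_\epsilon(r)\le\epsilon r$. Otherwise let $u^+=u_H(\xi+v)$. We first show that
\begin{equation}\label{shift}
\psi_{H+\pi}(\xi)\le\psi_H(\xi)+\pi(u^+).
\end{equation}
The function $\rho_\epsilon$ is nondecreasing and $2\epsilon$-Lipschitz. If $l(u)\le l(u^+)$, then $\pi(u)\le\pi(u^+)$. If $l(u)>l(u^+)$, then the optimality of $u^+$ gives
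\[
\pi(u)-\pi(u^+)\le\langle v,u-u^+\rangle\le H(u^+)+\langle\xi,u^+\rangle-H(u)-\langle\xi,u\rangle .
\]
In both cases $H(u)+\langle\xi,u\rangle+\pi(u)\le\psi_H(\xi)+\pi(u^+)$. This proves (\ref{shift}).

Let $Z=\langle v,\xi\rangle-\|v\|^2/2$ and $r=l(u_H(\xi))$. Taking expectations in (\ref{shift}) and shifting the Gaussian measure, we get
\[
\Phi(H+\pi)\le\Phi(H)+\alpha\,\E[\exp(Z)\rho_\epsilon(r)] .
\]
For $\epsilon\in(0,1]$ we have $(1-\epsilon)\exp(\epsilon/2)\le1\le(1+\epsilon)\exp(-\epsilon/2)$. Treating $r\ge0$ and $r<0$ separately, we obtain
\[
\exp(Z)\rho_\epsilon(r)\le\epsilon r+\epsilon|r|\big(\exp(Z)\mathbf{1}\{Z>\epsilon/2\}+\mathbf{1}\{Z<-\epsilon/2\}\big).
\]
The mean of each term in parentheses is the probability that a standard normal variable exceeds $\frac{\epsilon}{2\|v\|}-\frac{\|v\|}2$. This threshold is at least $2q-\frac1{8q}\ge q$, so each mean is at most $\frac12\exp(-q^2/2)=\frac1{2T}$. Finally, $|r|\le2$ and $\E r=l(\mathcal{S}(H))$.

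\subsection*{E. Proof of Theorem \ref{th1}}

All agents play the same point $x(t)$. Write $e_t=e^t(x(t))$, $G_t=G^t(x(t))$ and $r_t=-f^t(x(t),x_t^*)$. A review is a deterministic function of $(t,x)$. We may therefore define $\mathcal{B}$ as the set of steps $t$ at which a review of $(t,x(t))$ would fail. By Lemma \ref{deep}, $\mathcal{B}$ contains no $s$-regular step, so $|\mathcal{B}|\le N$. Set
\[
\varphi_t=e_t\quad(t\notin\mathcal{B}),\qquad \varphi_t=\tfrac12(G_t+\epsilon r_t-\epsilon^2)\quad(t\in\mathcal{B}),
\]
and let $u_k=x_{t_k}^*$. We claim that
\begin{equation}\label{step}
\Phi(H_{k+2})\le\Phi(H_k)+\alpha\big(\pi_k(u_k)-\varphi_{t_k}\big)+\frac{1+6\alpha}T .
\end{equation}

On success, $\pi_k=\rho_1(-c)$, and $\pi_k(u_k)=0$ by Lemma \ref{deep}. Lemmas \ref{deep} and \ref{pot}(ii) give
\[
\Phi(H_k+\alpha\pi_k)\le\Phi(H_k)-\alpha e_{t_k}+6\alpha/T .
\]
On failure, $\pi_k=\frac12\rho_\epsilon(l_1)+\frac12\rho_1(-l_2)$, where $l_1$ and $l_2$ are the two affine functions in the second line of (\ref{pay}). Here $l_1(\hat x_k)=0$ and $l_2(\hat x_k)=G_{t_k}$. Convexity of $\Phi$ and Lemma \ref{pot}(ii) give
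\[
\Phi(H_k+\alpha\pi_k)\le\Phi(H_k)-\tfrac12\alpha G_{t_k}+2\alpha/T .
\]
By (\ref{sub}), $l_1(u_k)\ge r_{t_k}$ and $l_2(u_k)\le0$. Since $|l_1|\le1$, it follows that $\pi_k(u_k)\ge\frac12(\epsilon r_{t_k}-\epsilon^2)=\varphi_{t_k}-\frac12G_{t_k}$. In both cases, Lemma \ref{pot}(i) now yields (\ref{step}).

By the definition of $\mathcal{M}$, we have $H_{k+2}(u)\ge H_k(u_k)+\alpha\pi_k(u_k)-\Lambda\|u-u_k\|$ for all $u\in\Omega$. Along either chain the times $t_k$ increase, so the points $u_k$ have path length at most $\Theta_T$. The last function $H$ of a chain therefore satisfies
\[
\Phi(H)\ge\max H\ge\alpha\sum_k\pi_k(u_k)-\Lambda\Theta_T ,
\]
where the sum is over that chain. Now sum (\ref{step}) over both chains. There are at most $T$ reviews, and $1+6\alpha\le2q$. Hence
\[
\alpha\sum_k\varphi_{t_k}\le2\sqrt m+2\Lambda\Theta_T+1+6\alpha\le2\Lambda(1+\Theta_T).
\]

By Lemma \ref{sample}, $\sum_t(\varphi_t-\frac34\varphi_t^2)\le B_T$ with probability at least $1-\nu$. For $t\notin\mathcal{B}$ we have $\varphi_t^2\le e_t$. For $t\in\mathcal{B}$ we have $\varphi_t^2\le\frac12G_t+2\epsilon^2$. On this event, therefore,
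\begin{equation}\label{master}
\frac14\sum_{t\notin\mathcal{B}}e_t+\frac18\sum_{t\in\mathcal{B}}G_t+\frac\epsilon2\sum_{t\in\mathcal{B}}r_t\le B_T+2\epsilon^2N .
\end{equation}
For $N=0$, this and (\ref{dom}) prove (i). Since $e_t\ge\max\{r_t,0\}$ and $\epsilon\le\frac12$, the left side of (\ref{master}) is at least $\frac\epsilon2\mathcal{R}_{i,T}$. This proves the regret bound in (ii). Since $r_t\ge-1$, the first two terms of (\ref{master}) add up to at most $B_T+\frac32\epsilon N$. This proves the other two bounds.

\subsection*{F. Proof of Lemma \ref{flow}}

For $y\in\X$, put $d_j(y)=-f(z_j,y)+\frac2sG(z_j)$. Nonexpansiveness of the projection and (\ref{sub}) give
\begin{equation}\label{basic}
\|z_{j+1}-y\|^2\le\|z_j-y\|^2-\frac2Qd_j(y)+\Delta_j(y).
\end{equation}
By Lemma \ref{slater}, $d_j(x^*)\ge G(z_j)\ge0$. Hence $\|z_l-x^*\|^2\le\|x-x^*\|^2+\sum_{j<l}\Delta_j(x^*)$ for all $l\le Q$.

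Write $x^+=\sum_{l=0}^Q\lambda_lz_l$, where $\lambda_0=\frac13+\frac1{3Q}$, $\lambda_Q=\frac13$, and $\lambda_l=\frac1{3Q}$ otherwise. Then
\[
\|x^+-x^*\|^2=\sum_l\lambda_l\|z_l-x^*\|^2-\sum_{j<l}\lambda_j\lambda_l\|z_j-z_l\|^2 .
\]
The terms with $j=0$ in the last sum add up to at least $D^2/9$. This proves (\ref{prog}) with $c_j=\sum_{l>j}\lambda_l$.

If $\Gamma(x)>G(x)$, let $y$ attain the maximum defining $\Gamma(x)$. Otherwise let $y=x^*$. In either case, Lipschitz continuity gives $d_j(y)\ge e(x)-\|z_j-x\|$. Sum (\ref{basic}) over $j<Q$, and use $\|x-y\|^2-\|z_Q-y\|^2\le2\|z_Q-x\|$. This gives
\[
e(x)\le\|z_Q-x\|+\frac1Q\sum_{j<Q}\|z_j-x\|+\frac12\sum_{j<Q}\Delta_j(y).
\]
The Cauchy--Schwarz inequality yields (\ref{err}).

For (\ref{mgf}), take all expectations conditionally on the past. Let $Z_1$ and $Z_2$ be the two errors in Assumption \ref{as3}. Both $\|\hat v_j\|$ and $\|\hat v_j-v_j\|$ are at most $V=\frac3s+\|Z_1\|+\frac2s\|Z_2\|$. Since $M\ge\frac3s+\sigma+\frac{2\sigma}s$, convexity of $r\mapsto\exp(r^2)$ gives $\E\exp(V^2/M^2)\le\exp(1)$.

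Let $X$ and $Y$ be the two summands of $c\Delta_j(u)$. Then $\E X=0$, $|X|\le2V/Q$ and $0\le Y\le V^2/Q^2$. We use $\exp(r)\le r+\exp(r^2)$ and Jensen's inequality, noting that $16M^2\le Q^2$. This gives
\[
\E\exp(2X)\le\E\exp(16V^2/Q^2)\le\exp(16M^2/Q^2),\qquad \E\exp(2Y)\le\exp(2M^2/Q^2).
\]
The Cauchy--Schwarz inequality yields (\ref{mgf}).

\subsection*{G. Proof of Theorem \ref{th2}}

Let $A=1+\Theta_T+\ln(6/\nu)$. We bound $\sum_te^t(x(t))$, where $x(t)$ is the common decision. This sum is at most $T$, so we may assume $T\ge32M^2\tau A$. Let $p^*$ be the first index with $A_{p^*}\ge A$. Then $A_{p^*}\le2A$.

Consider a phase $p\le p^*$, with block length $W_p$ and $K_p\le T/W_p$ completed reviews. From (\ref{phase}),
\[
Q_p\ge4M,\qquad W_pA_p\le2M\sqrt{\tau TA_p}\le T,\qquad M^2K_p/Q_p\le A_p .
\]
Let $S_1$ be the total of the sums $\sum_jc_j\Delta_j(x_t^*)$ over these reviews, and let $S_2$ be the total of the sums $\sum_j\Delta_j(y)$. Each total has $K_pQ_p$ terms. Condition on the history before the phase. By (\ref{mgf}), (\ref{markov}) and Lemma \ref{sample}, the following hold outside an event of probability $3\exp(-A_p)$:
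\begin{equation}\label{events}
S_1\le10A_p,\qquad S_2\le10A_p,\qquad
\sum_{t\text{ in phase }p}e^t(x(t))\le4W_p\Big(\sum_ke^{t_k}(\hat x_k)+A_p+1\Big).
\end{equation}
Since $\exp(-A_p)\le2^{-p}\nu/6$, with probability at least $1-\nu$ they hold in all phases $p\le p^*$ that occur. We work on this event.

Let $u_k=x_{t_k}^*$. Replacing $u_k$ by $u_{k+2}$ changes a squared distance in $\Omega$ by at most $2\|u_{k+2}-u_k\|$. Summing (\ref{prog}) along the two chains therefore gives
\begin{equation}\label{Dsum}
\sum_kD_k^2\le9(2+4\Theta_T+S_1).
\end{equation}
In phase $p^*$ the right side is at most $126A_{p^*}$. Hence no later phase starts.

In every phase, the stopping rule and $D_k^2\le2$ give $\sum_kD_k^2\le128A_p$. By (\ref{err}) and the Cauchy--Schwarz inequality,
\[
\sum_ke^{t_k}(\hat x_k)\le16\sqrt{K_pA_p}+5A_p .
\]
By (\ref{events}), phase $p$ contributes at most
\[
64\sqrt{TW_pA_p}+28W_pA_p\le92\sqrt{TW_pA_p}\le92\sqrt{2M}\,\tau^{1/4}T^{3/4}A_p^{1/4}.
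\]
Summing this geometric sequence over $p\le p^*$ proves the theorem.

Finally, consider one run with accurate gradients, a fixed $Q$, no stopping rule, and $\Theta_T\le P$. With $K\le T/W$ reviews, we have $S_1,S_2\le M^2K/Q$ surely. Also $\E\sum_te^t(x(t))\le W\,\E\sum_ke^{t_k}(\hat x_k)+2W$. By (\ref{err}) and (\ref{Dsum}), this is
\[
\mathcal{O}\big(\sqrt{TW(1+P)}+MT/\sqrt Q+M^2T/Q+W\big).
\]
For fixed $M$ and $\tau$ and for $1+P\le T$, the choice $Q=\lceil\sqrt{T/(1+P)}\rceil$ gives $\mathcal{O}(T^{3/4}(1+P)^{1/4})$.

\subsection*{H. Proof of Theorem \ref{th3}}

Agent 1 holds $f^t$ and $g^t$, and all other local functions are zero. We let the agents share all information at once. They then form a single algorithm that makes one evaluation after each decision. It suffices to prove the bounds on average over a random instance.

\emph{Step 1: the instance for (i).} Let
\[
E=1+\lfloor P\rfloor,\qquad d=\min\Big\{\Big\lfloor\frac{m-1}2\Big\rfloor,\Big\lfloor\sqrt{T/E}\Big\rfloor\Big\}\ge1,\qquad \gamma=\frac1{4\sqrt d}.
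\]
Take $\Omega=[-\gamma,\gamma]^{2d+1}$, embedded in $\mathbb{R}^m$. Write $x=(z,y,w)$ with $z,y\in\mathbb{R}^d$ and $w\in\mathbb{R}$. Split the first $Ed\lceil d/4\rceil\le T$ steps into $E$ epochs, each made of $d$ segments of length $\lceil d/4\rceil$. The bifunction is constant on each segment, and the last one is repeated until time $T$.

Let $0<\delta'\le\delta\le\gamma/2$ be small. Draw the following independently and uniformly: one number $\omega\in[-\gamma,\gamma]$; for each epoch, a vector $\chi\in\{\pm1\}^d$; and for each segment, vectors $\varsigma\in\{\pm1\}^d$ and $o\in[0,\delta]^d$. In segment $j$ of an epoch, put $x^*=(z^*,\gamma\chi,\omega)$ with $z^*=-2\delta\varsigma$, and define
\begin{gather*}
\phi(z)=\max_l(\varsigma_lz_l+o_l),\qquad \vartheta(y)=\frac12\Big(1-\frac{\chi_jy_j}\gamma\Big)\in[0,1],\\
L(z,y)=[\phi(z)]_+-\vartheta(y)[-\phi(z)]_+,\qquad
\Psi(x)=\max\big\{|w-\omega|,\ 3\delta'-\delta'\langle x^*,x-x^*\rangle\big\}.
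\end{gather*}
The function $L=\max\{\phi,\vartheta\phi\}$ is convex in $z$ and affine in $y$. Let $\tilde L$ be its convolution in $z$, and $\tilde\Psi$ the convolution of $\Psi$ in $x$, with smooth probability densities supported in the ball of radius $\delta'$. For $x'=(z',y',w')$, define
\[
4f(x,x')=\tilde L(z',y)-\tilde L(z,y')+\tilde\Psi(x')-\tilde\Psi(x)+\delta'\langle x,x'-x\rangle .
\]
The game $L$ carries the difficulty. The offsets $o$, the convolutions and the last three terms serve only to make $f$ smooth and strictly monotone.

The bifunction $f$ is smooth, convex in $x'$ and $1$-Lipschitz in each argument. It satisfies $f(x,x)=0$ and $f(x,x')+f(x',x)=-\frac{\delta'}4\|x-x'\|^2$. We have $\tilde L(\cdot,\gamma\chi)\ge0$. Within distance $\delta'$ of $z^*$ we have $\phi\le0$, so $\tilde L(z^*,\cdot)\le0$. Within distance $\delta'$ of $x^*$ the second branch of $\Psi$ is active, so $\nabla\tilde\Psi(x^*)=-\delta'x^*$. Together with the convexity of $\tilde\Psi$, these facts give $f(x^*,\cdot)\ge0$. Thus $x^*$ is the unique solution, and
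\[
\Theta_T\le\tfrac12\lfloor P\rfloor+4\delta\sqrt d\,T\le P
\]
for small $\delta$.

At the test point $x'=(-\gamma\varsigma,\gamma\chi,\omega)$ we have $\tilde L(z',y)\le-(\gamma-2\delta)\vartheta(y)$, $\tilde L(z,y')\ge0$ and $\tilde\Psi(x')\le4\delta'$. Since $\tilde\Psi\ge0$, it follows that
\begin{equation}\label{gaplow}
4\Gamma(x)\ge\gamma\vartheta(y)-7\delta\qquad\text{for all }x\in\Omega .
\end{equation}

\emph{Step 2: an idealized run.} An evaluation at $x$ returns $F(x)$, where
\[
4F(x)=(\nabla_z\tilde L,-\nabla_y\tilde L,0)+\nabla\tilde\Psi(x)+\delta'x .
\]
Call a segment \emph{closed} until its bifunction is first evaluated at a point with $\phi(z)<0$. The idealized run changes the answers in two ways. It always replaces $\nabla\tilde\Psi$ by $(0,0,\mathrm{sign}(w-\omega))$. For a segment that remains closed, it also replaces $\nabla_y\tilde L$ by $0$ and $\nabla_z\tilde L$ by $\varsigma_l$ times the $l$th unit vector, where $l$ attains $\phi(z)$.

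The true and idealized runs agree unless one of two events occurs in the idealized run. The first is an evaluation with $|w-\omega|\le6\delta'$. The second is an evaluation of a closed segment at which two of the numbers $0,\varsigma_1z_1+o_1,\dots,\varsigma_dz_d+o_d$ are within $2\delta'$ of each other.

Fix all randomness except $\omega$, including that of the algorithm. The idealized answers depend on $\omega$ only through signs, so all evaluation points lie in a fixed set of at most $3^T$ points. Similarly, fix all randomness except the vector $o$ of one segment. While that segment is closed, the answers depend on $o$ only through the indices $l$. Its evaluation points then lie in a fixed set of at most $(d+1)^T$ points. Since $\omega$ and $o$ are uniform, a union bound shows that the runs differ with probability at most $C'\delta'$, where $C'$ depends only on $d$, $T$ and $\delta$.

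\emph{Step 3: a segment stays closed.} In the idealized run, an evaluation of a closed segment can be processed as follows. List the $2d$ pairs $(l,\pm)$ in decreasing order of $\pm z_l+o_l$, breaking ties in a fixed way. Inspect $\varsigma_l$ along the list, and stop at the first pair whose sign equals $\varsigma_l$. This pair determines $\phi(z)$, and it determines the answer if $\phi(z)\ge0$.

A sign that has never been inspected is uniform given the history, so it stops the scan with probability $1/2$. Each evaluation therefore inspects at most two new signs on average. If $\phi(z)<0$, the scan has passed all pairs of nonnegative value. There is such a pair for every $l$, so all $d$ signs have then been inspected. By Markov's inequality,
\begin{equation}\label{open}
\Pr(\text{the segment is opened within its first $r$ evaluations})\le2r/d .
\end{equation}

Before any decision in a segment, that segment has been evaluated at most $\lceil d/4\rceil-1\le d/4$ times. It is thus still closed with probability at least $1/2$. This event, and the decision made on it, do not depend on $\chi_j$. Hence $\E\,\vartheta(y)\ge1/4$ at each decision of the idealized run. By (\ref{gaplow}) and Step 2, each decision of the true run in these segments has
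\[
\E\,\Gamma\ge\gamma/16-2\delta-C'\delta'\ge\gamma/32,
\]
provided that first $\delta$ and then $\delta'$ are chosen small. There are at least $Ed^2/4$ such decisions, so $\E\,\Gap_{i,T}\ge Ed^{3/2}/512$. Since $d\ge\min\{m/4,\frac12\sqrt{T/E}\}$ and $E\ge(1+P)/2$, part (i) follows.

\emph{Step 4: proof of (ii).} Take $d=4T$, $\gamma=1/(4\sqrt d)$ and $\Omega=[-\gamma,\gamma]^d\times[-\frac14,\frac14]$, with points $x=(z,y)$. Draw $\varsigma\in\{\pm1\}^d$ and signs $\chi,\zeta_1,\dots,\zeta_T$ independently and uniformly. With $\phi(z)=\max_l\varsigma_lz_l$, let
\[
g^t(x)=\max\{\phi(z)+\gamma,\ \gamma|y-\chi/4|\},\qquad f^t(x,x')=\zeta_t(y'-y).
\]
Then $\X^t=\{(-\gamma\varsigma,\chi/4)\}$, so $\Theta_T=0$ and $\Gamma^t(x)=[\zeta_t(y-\chi/4)]_+$. Where $\phi(z)\ge0$, the first branch of $g^t$ is active, and the scan of Step 3 gives both its value and a subgradient. By (\ref{open}), with probability at least $1/2$ no evaluation before step $t$ has $\phi(z)<0$. This event, and the decision made on it, do not depend on $\chi$ or $\zeta_t$. Averaging over these two signs gives a gap of $1/8$. Hence $\E\,\Gap_{i,T}\ge T/16$.

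\begin{thebibliography}{99}\small

\bibitem{XLWZ} H. Xu, K. Lu, Y.-L. Wang and Q. Zhu. Online distributed algorithms for mixed equilibrium problems in dynamic environments. arXiv:2412.19399, 2024.

\bibitem{BO} E. Blum and W. Oettli. From optimization and variational inequalities to equilibrium problems. \emph{The Mathematics Student}, 63, 1994.

\bibitem{YZJY} T. Yang, L. Zhang, R. Jin and J. Yi. Tracking slowly moving clairvoyant: optimal dynamic regret of online learning with true and noisy gradient. \emph{ICML}, 2016.

\bibitem{SS} S. Supantha and A. Sinha. Universal dynamic regret and constraint violation bounds for constrained online convex optimization. arXiv:2510.01867.

\bibitem{YLXJ} X. Yi, X. Li, L. Xie and K. H. Johansson. Distributed online convex optimization with time-varying coupled inequality constraints. arXiv:1903.04277.

\bibitem{PLZBL} Z. Pan, H. Lei, F. Zuo, Z. Bian and T. Li. Distributed online convex optimization with nonseparable costs and constraints. arXiv:2602.10452.

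\bibitem{Goll} S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. \emph{NeurIPS}, 2021.

\bibitem{Gupta} A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme and D. P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735.

\bibitem{Sak} S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.

\bibitem{DMSV} B. Duvocelle, P. Mertikopoulos, M. Staudigl and D. Vermeulen. Multi-agent online learning in time-varying games. arXiv:1809.03066.

\bibitem{HSG} H. Hadiji, S. Sachs and C. Guzm\'an. Tracking solutions of time-varying variational inequalities. arXiv:2406.14059.

\bibitem{ZZLZ} M. Zhang, P. Zhao, H. Luo and Z.-H. Zhou. No-regret learning in time-varying zero-sum games. \emph{ICML}, 2022.

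\bibitem{APFS} I. Anagnostides, I. Panageas, G. Farina and T. Sandholm. On the convergence of no-regret learning dynamics in time-varying games. arXiv:2301.11241.

\bibitem{WO} M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Transactions on Information Theory}, 48, 2002.

\bibitem{NOR} A. Nemirovski, S. Onn and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Mathematics of Operations Research}, 35, 2010.

\bibitem{Sel} M. Sellke. Chasing convex bodies optimally. \emph{SODA}, 2020. arXiv:1905.11968.

\bibitem{AGGT} C. J. Argue, A. Gupta, G. Guruganesh and Z. Tang. Chasing convex bodies with linear competitive ratio. \emph{SODA}, 2020. arXiv:1905.11877.

\bibitem{AJLMT} J. Abernethy, Y. H. Jung, C. Lee, A. McMillan and A. Tewari. Online learning via the differential privacy lens. \emph{NeurIPS}, 2019.

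\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{BGP} G. Braun, C. Guzm\'an and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Transactions on Information Theory}, 63, 2017.

\bibitem{Gru} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10, 1960.

\end{thebibliography}
\end{document}
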